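# The Exact Price of Adaptivity in Feasible Arm Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

In feasible arm identification, a learner spends $T$ pulls on $K$ arms with means in $\mathbb R^D$ and reports the arms whose means lie in a polyhedron. The best static allocation, chosen with knowledge of the means, errs with probability $\exp(-T/(2H)+o(T))$, where $H$ is the complexity of the instance. We determine exactly how much of this exponent is lost by not knowing the means. When a pull reveals the whole vector, nothing is lost: a small modification of APT attains the exponent $1/(2H)$ on every instance. When a pull reveals one coordinate, a model left open by Katz-Samuels and Scott (2018), the worst-case loss is exactly a factor $\kappa\in[1,D]$ determined by the constraint matrix, for every $K$. Up to a universal constant, this factor need only be paid for the hardest infeasible arm, and the loss vanishes when many arms share the difficulty.

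## 1. Introduction

In a fixed budget pure exploration problem, a learner divides $T$ samples among several unknown distributions and then answers a question about them. The error probability typically decays exponentially in $T$. The standard benchmark for the exponent is the *static oracle*, which uses the true distributions to fix the best sampling proportions and then answers from the sample means. A learner must find good proportions from the same data whose rare deviations cause its errors. How much this costs is a basic question about the fixed budget setting (Qin, 2022; Degenne, 2023). In best arm identification, it costs a factor of order $\log K$ in the exponent.

Katz-Samuels and Scott (2018) introduced *feasible arm identification*, in which the arms are vector-valued and the learner must find those with means in a polyhedron $P$. An arm may be a crowd worker who must be accurate on each of $D$ tasks, or a product design that must meet several targets. Their upper and lower exponents are both of order $1/H$, but differ by a factor of more than $10^4$. They also observed that a worker usually performs one task at a time, and they left open the version in which a pull reveals one chosen coordinate.

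We find the exact cost of adaptivity in both versions, for every polyhedron and every number of arms.

- **Full feedback.** An index rule with no tuning parameter matches the exponent of the static oracle on every instance (Theorem 2). This includes the thresholding bandit.
- **Partial feedback.** The smallest factor that an algorithm can lose, uniformly over instances, is an explicit number $\kappa$ (Corollary 2). It is $1$ for a halfspace, $D$ for a box, and $D/2$ for the cone of ordered vectors.
- **Many arms.** An effective complexity of order $H+\kappa h_{\rm out}$ is attainable, where $h_{\rm out}$ is the complexity of the single hardest infeasible arm (Theorem 4). If no arm contributes more than $H/k$, the optimal loss is of order $1+\kappa/k$ and tends to one as $k\to\infty$ (Corollary 3).

The supplementary material, which follows the references, contains the proofs.

## 2. Related Work

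Locatelli et al. (2016) introduced the thresholding bandit and the algorithm APT, whose exponent is optimal up to a constant factor. Ouhamma et al. (2021) analyzed a broad class of index rules for that problem. Katz-Samuels and Scott (2018) extended APT to polyhedra under the name MD-APT. Our first algorithm modifies MD-APT, and we show that some modification is necessary.

The static oracle comes from the simulation literature (Glynn and Juneja, 2004; Szechtman and Yücesan, 2008). It can be matched when its allocation does not depend on the means, as when comparing two Gaussian arms (Kaufmann et al., 2016). In best arm identification it cannot be matched in general (Carpentier and Locatelli, 2016; Degenne, 2023; see also Goldberger, 2026), and the reduction from fixed confidence of Balagopalan et al. (2026) loses logarithmic factors. In our problem the oracle allocation depends on every arm, and with full feedback it is matched nonetheless.

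Two papers are closest to ours. Degenne (2023) defined the difficulty ratio, which we call the price. He showed that deciding whether $D$ scalar means all exceed a threshold has price $D$, which corresponds to one arm and an orthant in our model. Our lower bounds use his change-of-measure argument. Komiyama et al. (2022) expressed the minimax exponent of best arm identification as a limit of optimization problems over multi-stage policies. From their delayed tracking algorithm we borrow the idea of consuming stored samples at the rates prescribed by an oracle allocation.

Chen et al. (2017) allow coordinate-wise sampling for general questions, and Gangrade et al. (2024) test the feasibility of an unknown linear program. Both work with fixed confidence. Mukherjee and Moharir (2026) use a fixed budget to find the best arm whose attributes all exceed a threshold, whereas we classify every arm against an arbitrary polyhedron.

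## 3. Setup

Write $|\cdot|$ for the Euclidean norm. Let $P=\{x\in\mathbb R^D:Ax\le b\}$ have nonempty interior $P^\circ$. The rows $a_1^\top,\dots,a_M^\top$ of $A$ are nonzero, and $s_m(x)=b_m-a_m^\top x$ is the slack of constraint $m$. An *instance* is a tuple $\mu=(\mu_1,\dots,\mu_K)$ of means, none on $\partial P$. The learner errs unless it returns exactly $\{i:\mu_i\in P\}$. That is, we take the tolerance to be zero.

The coordinates are partitioned into $J$ blocks, and $u^{(j)}$ denotes block $j$ of a vector $u$. In each round the learner chooses an arm $i$ and a block $j$, and observes $\mu_i^{(j)}+\xi$. *Full feedback* is the case $J=1$ and *coordinate feedback* is the case $J=D$. We assume that every block appears in some constraint, since other blocks can be ignored.

The noise vectors are independent, have a law depending only on $(i,j)$, and are 1-sub-Gaussian: $\mathbb Ee^{u^\top\xi}\le e^{|u|^2/2}$ for all $u$. A different common noise level is handled by rescaling, and our algorithms need not know it. Lower bounds and prices refer to standard Gaussian noise.

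A *design* is a probability vector $w$ on $[J]$. With the convention $0/0=0$, define

$$\|u\|_w^2=\sum_jw_j|u^{(j)}|^2,\qquad \|a\|_{1/w}^2=\sum_j\frac{|a^{(j)}|^2}{w_j},$$

$$\|u\|_{(\infty)}=\max_j|u^{(j)}|,\qquad \|a\|_{(1)}=\sum_j|a^{(j)}|.$$

Let $\operatorname{dist}_w$ denote distance in $\|\cdot\|_w$. The *margin* of a point is

$$r(x)=\max_w\operatorname{dist}_w(x,\partial P).$$

The maximum exists by upper semicontinuity. Let $\mathcal C=\{A^\top y:y\ge0\}$ be the cone generated by the rows of $A$.

**Proposition 1.** *If $x\in P$, then $\operatorname{dist}_w(x,\partial P)=\min_m s_m(x)/\|a_m\|_{1/w}$. If $x\notin P^\circ$, then $r(x)=\min_{z\in P}\|x-z\|_{(\infty)}$, and some $a(x)\in\mathcal C$ with $\|a(x)\|_{(1)}=1$ satisfies*

$$a(x)^\top(x-z)\ge r(x)\quad\text{for all }z\in P.\tag{1}$$

*In the second case, the design $w_j=|a(x)^{(j)}|$ attains $r(x)$.*

Let $w(x)$ be this design when $x\notin P^\circ$, and any measurably chosen maximizing design when $x\in P^\circ$. Both can be found by convex programming. Put

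$$h_i=r(\mu_i)^{-2},\qquad H=\sum_ih_i,\qquad h_{\max}=\max_ih_i,\qquad K_{\rm eff}=H/h_{\max}.$$

With full feedback, $H$ is the complexity of Katz-Samuels and Scott (2018). A static allocation that gives arm $i$ a share $p_i$ and a design $w_i$ has Gaussian error exponent $\frac12\min_ip_i\operatorname{dist}_{w_i}(\mu_i,\partial P)^2$. The supremum of this expression, which is the exponent of the static oracle, is $1/(2H)$.

An algorithm may depend on $T$. It is *consistent* if its error probability tends to zero on every instance. Its *exponent* and *price* at $\mu$ are

$$\Gamma(\mu)=\liminf_{T\to\infty}\frac1T\log\frac1{\Pr_\mu(\text{error})},\qquad \Pi(\mu)=\frac1{2H(\mu)\Gamma(\mu)}.$$

Finally, define

$$\kappa=\min_w\ \max_{a\in\mathcal C,\ \|a\|_{(1)}=1}\|a\|_{1/w}^2.\tag{2}$$

The best design for estimating a single quantity $a^\top\mu_i$ has variance $\|a\|_{(1)}^2$ per pull. Thus $\kappa$ measures how well one design can serve all valid inequalities of $P$ at once. It does not depend on $b$, and the uniform design shows that $1\le\kappa\le J$. Let $w^\circ$ attain the minimum in (2). Its entries are positive because every block appears in a constraint.

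## 4. Lower Bound

There are two obstacles. An algorithm must divide its budget among the arms, and it must search within an arm for a violated constraint.

**Theorem 1.** *Fix $P$, the blocks, $K$, and a consistent algorithm.*

*(a) Let $x$ be any instance with all arms feasible, and put $\gamma=K_{\rm eff}(x)^{-1/3}$. Some instance $\mu$ that differs from $x$ in one arm satisfies*

$$\Gamma(\mu)\le\frac{(1+\gamma)^3}{2H(\mu)},\qquad K_{\rm eff}(\mu)\ge\frac1\gamma-1.$$

*(b) For every $k\in[K]$ and $\zeta>0$, some instance $\mu$ with all arms infeasible satisfies*

$$\Gamma(\mu)\le\frac{1+\zeta}{2\kappa\,h_{\max}(\mu)},\qquad k\le K_{\rm eff}(\mu)\le k+\zeta.$$

An adaptive algorithm can beat the static oracle on particular instances. By part (a), when $K_{\rm eff}$ is large, changing one arm of an all-feasible instance removes almost all of the advantage. Part (b) with $k=1$ shows that every algorithm has worst-case price at least $\kappa$.

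## 5. Algorithms

We begin with full feedback. Let $\hat\mu_{i,n}$ be the mean of the first $n$ samples of arm $i$, and let $\hat\Delta_{i,n}=\operatorname{dist}(\hat\mu_{i,n},\partial P)$. MD-APT pulls the arm with the smallest current value of $\hat\Delta_{i,n}\sqrt n$. We use instead the score

$$Z_{i,n}=\hat\Delta_{i,n}\sqrt{\frac n{1-n/T}}.\tag{3}$$

The *record* of an arm is the largest score that it has had so far.

**Algorithm 1** BC-APT: Budget-Corrected APT

1. **Input:** $K$ arms, set $P$, budget $T$.
2. Pull each arm once.
3. In each remaining round, pull an arm with the smallest record.
4. Let $n_i$ be a sample size at which arm $i$ attained its record. If $K=1$, take $n_1=T$.
5. **Return** $\{i:\hat\mu_{i,n_i}\in P\}$.

**Theorem 2.** *With full feedback and $T\ge2K$, BC-APT satisfies*

$$\Pr(\mathrm{error})\le2\exp\left(-\frac12\left(\sqrt{\frac{T-2K}H}-\sqrt{8D}-\sqrt{8\log(KT^2)}\right)_+^2\right).$$

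*In particular, $\Gamma(\mu)\ge1/(2H(\mu))$ on every instance.*

The proof does not use convexity, so the theorem holds for any Borel set $P$ with nonempty boundary. It also determines the minimax exponent.

**Corollary 1.** *Consider full feedback, and suppose that some point of $P$ has margin greater than $\tilde H^{-1/2}$. The minimax error probability over instances with $H\le\tilde H$ is $\exp(-T/(2\tilde H)+o(T))$.*

MD-APT does not attain this exponent.

**Proposition 2.** *The worst-case price of MD-APT is at least $2$, already for $K=2$ and $D=1$.*

For partial feedback, we convert each arm into a stream of scalars and run Algorithm 1 on the streams. Fix an exploration rate $\eta\in(0,1]$ and an integer batch size $L\ge1$. Put

$$v(x)=(1-\eta)w(x)+\eta w^\circ,\qquad \alpha=\frac1{1-\eta+\eta/\kappa},\qquad \beta=\frac\kappa\eta.$$

Then $1\le\alpha\le\kappa\le\beta$. The *signed margin* $\rho(x)$ equals $r(x)$ on $P$ and $-r(x)$ elsewhere.

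Each arm stores a vector $x$ of its most recent batch means. It also stores credits $c_1,\dots,c_J$, initially zero, which count how much of each batch is unused.

**Algorithm 2** STREAM: one scalar from one arm

1. **Input:** the state $(x,c)$ of the arm, a read-out function $y$.
2. Set $Y\leftarrow0$ and $\tau\leftarrow1$.
3. **While** $\tau>0$:
   - For each $j$ with $c_j=0$, pull block $j$ $L$ times, overwrite $x^{(j)}$ with the mean of this batch, and set $c_j\leftarrow L$.
   - Set $\delta\leftarrow\min\{\tau,\min_jc_j/v_j(x)\}$.
   - Set $Y\leftarrow Y+\delta y(x)$, $c\leftarrow c-\delta v(x)$ and $\tau\leftarrow\tau-\delta$.
4. **Return** $Y$.

**Algorithm 3** PF-APT: Partial Feedback APT

1. **Input:** $K$ arms, polyhedron $P$, budget $T$, parameters $\eta$ and $L$, a variant.
2. Run Algorithm 1 with the set $[0,\infty)$ and budget $T'=T-KJL$. Answer each of its pulls by calling STREAM on that arm.
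   - *Variant A:* use $y=\rho/\sqrt\alpha$ on $P$ and $y=\rho/\sqrt\beta$ elsewhere.
   - *Variant B:* use $y=\rho$, and replace the score (3) by $\hat\Delta_{i,n}\sqrt n$.
3. **Return** its output.

Each call consumes one unit of credit, and at most $KJL$ units are left at the end. Hence PF-APT makes at most $T$ pulls. Assume that $T'\ge2K$, and write

$$B_T(\bar H)=\exp\left(-\frac12\left(\sqrt{\frac{T'-2K}{\bar H}}-\sqrt{\frac{DT}L}\right)_+^2\right).$$

With $L=\lceil\sqrt T\rceil$, we have $B_T(\bar H)=\exp(-T/(2\bar H)+o(T))$.

**Theorem 3.** *Variant A satisfies*

$$\Pr(\mathrm{error})\le B_T\Big(\alpha\sum_{i:\mu_i\in P}h_i+\beta\sum_{i:\mu_i\notin P}h_i\Big).$$

For small $\eta$, feasible arms cost almost exactly what they cost the oracle, even though their optimal designs are unknown. For $\eta=1$ we have $\alpha=\beta=\kappa$, which matches Theorem 1(b).

**Corollary 2.** *For every polyhedron, every partition into blocks and every $K$,*

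$$\min_{\text{algorithms}}\ \sup_\mu\Pi(\mu)=\kappa.$$

Theorem 3 charges every infeasible arm for the search. The next result charges only one of them.

**Theorem 4.** *Let $\theta_i=\alpha$ if $\mu_i\in P$ and $\theta_i=\beta$ otherwise. Put $G=\max_i\theta_ih_i$. Variant B satisfies*

$$\Pr(\mathrm{error})\le B_T\Big(\big(\sqrt{\alpha H}+\sqrt G\big)^2\Big).$$

With $\eta=1/2$, the argument of $B_T$ is at most $8(H+\kappa h_{\rm out})$, where $h_{\rm out}$ is the largest $h_i$ among infeasible arms, or zero if there are none. Theorem 1 shows that neither term can be dropped.

**Corollary 3.** *For an integer $k\ge1$, let*

$$\Pi_k=\sup_{K\ge k}\ \inf_{\text{consistent algorithms}}\ \sup_{\mu:K_{\rm eff}(\mu)\ge k}\Pi(\mu).$$

*Then*

$$\max\{1,\kappa/k\}\le\Pi_k\le\big(1+(\kappa/k)^{1/3}\big)^3.$$

The two sides are always within a factor of $8$. Their ratio tends to one both as $\kappa/k\to0$ and as $\kappa/k\to\infty$.

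## 6. Analysis

The upper bounds follow from four lemmas. The first is deterministic and explains the score (3).

An error requires one arm to reach some level $\lambda$ on the wrong side, while the other arms are slow to pass that level. A smaller $\lambda$ makes the first event more likely and the second less likely. Under (3), an arm that has used a fraction $p$ of the budget needs only $\hat\Delta_{i,n}\sqrt n\ge\lambda\sqrt{1-p}$. With this correction, no value of $\lambda$ permits an error with asymptotically less noise than is needed to mislead the static oracle.

**Lemma 1.** *Run BC-APT with budget $T\ge2K$ on arbitrary data, and let $N_i$ be the final number of pulls of arm $i$. Assign each arm a correct side, inside or outside $P$. Suppose that numbers $\Delta_i>0$ and vectors $W_i(n)$ satisfy the following for all $n\le N_i$:*

*(A) $n\hat\Delta_{i,n}\ge n\Delta_i-|W_i(n)|$;*

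*(B) if $\hat\mu_{i,n}$ is on the wrong side, then $|W_i(n)|\ge n\Delta_i+n\hat\Delta_{i,n}$.*

*Define*

$$Q_i^2=\max_{1\le n\le t\le N_i}\left\{\frac{|W_i(n)|^2}n+\frac{|W_i(t)-W_i(n)|^2}{t-n}\right\}.$$

*If the output is wrong, then some $\phi\in[0,\infty)^K$ with $\sum_i\phi_i^2\le1$ and $\sum_i\phi_i\le2$ satisfies*

$$\sum_i\phi_iQ_i\ge\sqrt{\frac{T-2K}{\sum_i\Delta_i^{-2}}}.$$

The bound on $\sum_i\phi_i^2$ gives the exact exponent. The bound on $\sum_i\phi_i$ keeps the deviation term in Theorem 2 logarithmic in $K$.

The second lemma is a standard tail bound (see Hsu et al., 2012).

**Lemma 2.** *Suppose that $U\ge0$ and $\mathbb Ee^{\theta U^2/2}\le(1-\theta)^{-d/2}$ for all $\theta\in[0,1)$. Then $\Pr(U\ge\sqrt d+u)\le e^{-u^2/2}$ for $u\ge0$. The hypothesis holds when $U$ is the norm of a 1-sub-Gaussian vector in $\mathbb R^d$.*

The third lemma is where convexity enters. If a point $x$ understates the margin of a feasible mean, then the design chosen for $x$ detects the discrepancy.

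**Lemma 3.** *Fix $x\in\mathbb R^D$ and let $v=v(x)$. Then:*

*(a) $|\rho(z)-\rho(z')|\le\sqrt\beta\,\|z-z'\|_v$ for all $z,z'$;*

*(b) $\rho(z)-\rho(x)\le\sqrt\alpha\,\|z-x\|_v$ for all $z\in P$;*

*(c) $r(x)\le\sqrt\alpha\,\|z-x\|_v$ for all $z\in\partial P$.*

The last lemma controls the streams. For the $l$th call of STREAM on arm $i$, let $Y_{i,l}$ be the output. Let $e_{i,l}=\sum\delta\,\|x-\mu_i\|_{v(x)}$, where the sum runs over the passes through the loop in that call.

**Lemma 4.** *Let $V_i^2=\sum_le_{i,l}^2$ and $V^2=\sum_iV_i^2$. Then $\Pr(V\ge\sqrt{DT/L}+u)\le e^{-u^2/2}$ for $u\ge0$.*

## 7. Examples

We compute $\kappa$ under coordinate feedback. The first two cases cover the polyhedra in the experiments of Katz-Samuels and Scott (2018).

**Thresholds and bounded polyhedra.** Suppose that every coordinate is bounded on at least one side over $P$. Then $\mathcal C$ contains $e_j$ or $-e_j$ for every $j$, so the inner maximum in (2) is at least $\max_j1/w_j\ge D$. Hence $\kappa=D$. In crowdsourcing, the worst-case price is therefore the number of tasks. By Corollary 3, the price is close to one when workers of comparable difficulty greatly outnumber the tasks.

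**The ordered polyhedron.** Let $P=\{x_1\le\dots\le x_D\}$. Every $a\in\mathcal C$ sums to zero, so $\|a\|_{(1)}=1$ implies $|a_j|\le1/2$. The uniform design gives $\kappa\le D/2$. Conversely, for any design, let $j<l$ carry its two smallest weights and take $a=(e_j-e_l)/2\in\mathcal C$. Then $\|a\|_{1/w}^2\ge1/(w_j+w_l)\ge D/2$. Hence $\kappa=D/2$.

**Weighted averages.** A halfspace has $\kappa=1$. Suppose now that each row of $A$ has positive entries within a factor $c$ of one another. The same holds throughout $\mathcal C$, so $\|a\|_{(1)}=1$ implies $a_j\le c/D$. The uniform design gives $\kappa\le c$, whatever the values of $D$ and $M$.

## 8. Conclusion

With full feedback, feasible arms can be identified at the exponent of the static oracle on every instance. With partial feedback, the worst-case price is exactly $\kappa$, and it disappears as the difficulty is spread over many arms.

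Several questions remain. Our algorithms use the budget $T$, and we do not know whether an anytime algorithm can have the same exponents. We have not determined the exact exponent for positive tolerance. Finally, the bounds in Theorems 3 and 4 are informative only when $T$ is at least of order $KJD\bar H$, and it would be useful to reach smaller budgets.

# Supplementary Material

## A. Proof of Proposition 1

By Cauchy–Schwarz, $\|a\|_{1/w}\ge\|a\|_{(1)}$. Also, $|a^\top u|\le\|a\|_{1/w}\|u\|_w$ whenever $\|a\|_{1/w}$ is finite. For every $a\ne0$ and every design $w$, some $u$ satisfies

$$a^\top u=1,\qquad\|u\|_w=1/\|a\|_{1/w}.\tag{4}$$

If $\|a\|_{1/w}$ is finite, take $u^{(j)}=a^{(j)}/(w_j\|a\|_{1/w}^2)$. Otherwise, support $u$ on a block with $w_j=0$ and $a^{(j)}\ne0$.

Let $x\in P$. Every boundary point makes some constraint tight, which gives the lower bound on $\operatorname{dist}_w(x,\partial P)$. For the upper bound, apply (4) to $a_m$. The segment from $x$ to $x+s_m(x)u$ meets $\partial P$ and has length $s_m(x)/\|a_m\|_{1/w}$. This proves the formula, which implies

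$$s_m(x)\ge r(x)\|a_m\|_{(1)}\quad\text{for all }x\in P\text{ and all }m.\tag{5}$$

Now let $x\notin P^\circ$ and $d=\min_{z\in P}\|x-z\|_{(\infty)}$. The minimum is attained on $\partial P$, and $\|\cdot\|_w\le\|\cdot\|_{(\infty)}$, so $r(x)\le d$.

Separate $P$ from the open ball of radius $d$ around $x$, or take a supporting hyperplane if $d=0$. This gives $a$ with $\|a\|_{(1)}=1$ and $a^\top(x-z)\ge d$ on $P$. Since $a^\top z$ is bounded above on $P$, linear programming duality gives $a\in\mathcal C$. The design $w_j=|a^{(j)}|$ has $\|a\|_{1/w}=1$, so $\|x-z\|_w\ge d$ for all $z\in P$. ∎

## B. Proof of Theorem 1

Fix an instance $x$, and let $N_{ij}$ count the pulls of block $j$ of arm $i$. Along a subsequence of budgets, $\mathbb E_xN_{ij}/T\to p_iw_{ij}$, where $p$ is a probability vector and each $w_i$ is a design.

We use Lemma 1 of Kaufmann et al. (2016). For every event $E$ determined by the run and every instance $\mu$, it gives

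$$\operatorname{kl}\big(\Pr\nolimits_x(E),\Pr\nolimits_\mu(E)\big)\le\frac12\sum_{i,j}\mathbb E_x[N_{ij}]\,|\mu_i^{(j)}-x_i^{(j)}|^2,$$

where the binary relative entropy satisfies $\operatorname{kl}(q,q')\ge q\log(1/q')-\log2$. Let $E$ be the event that the output is correct for $x$. By consistency, $\Pr_x(E)\to1$. Hence every $\mu$ with a different correct answer satisfies

$$\Gamma(\mu)\le\frac12\sum_ip_i\|\mu_i-x_i\|_{w_i}^2.\tag{6}$$

**Part (a).** Write $H=H(x)$. Since the numbers $r(x_i)^{-2}/H$ sum to one, some arm $i$ has $p_ir(x_i)^2\le1/H$. By Proposition 1, some $m$ has $s_m(x_i)/\|a_m\|_{1/w_i}\le r(x_i)$. Take $u$ from (4) for $a_m$ and $w_i$, and replace $x_i$ by

$$\mu_i=x_i+(1+\gamma)s_m(x_i)u.$$

This point violates constraint $m$ by $\gamma s_m(x_i)$. Proposition 1 and (5) give $r(\mu_i)\ge\gamma r(x_i)$. Since $h_{\max}(x)=\gamma^3H$, it follows that

$$h_{\max}(\mu)\le\gamma H,\qquad(1-\gamma^3)H\le H(\mu)\le(1+\gamma)H.$$

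Thus $K_{\rm eff}(\mu)\ge(1-\gamma^3)/\gamma\ge1/\gamma-1$. By (6),

$$\Gamma(\mu)\le\frac{(1+\gamma)^2}{2H}\le\frac{(1+\gamma)^3}{2H(\mu)}.$$

**Part (b).** Fix $x_0\in P^\circ$. The polyhedron $P$ is the sum of a polytope and the cone $\{z:Az\le0\}$. Hence there is $c_0<\infty$ such that $a^\top(z-x_0)\le c_0$ for all $z\in P$ and all $a\in\mathcal C$ with $\|a\|_{(1)}=1$.

Let $R\ge1$. In the instance $x$, place the first $k$ arms at $x_0$ and the others at an infeasible point with margin at least $R^2$.

For each $i\le k$, the definition of $\kappa$ gives $a\in\mathcal C$ with $\|a\|_{(1)}=1$ and $\|a\|_{1/w_i}^2\ge\kappa$. Take $u_i$ from (4), so that $\|u_i\|_{w_i}^2\le1/\kappa$. The $\|\cdot\|_{(\infty)}$-distance from $x_0+tu_i$ to $P$ is continuous in $t$, vanishes at $t=0$, and is at least $t-c_0$. It therefore equals $R$ at some $t_i\in[0,R+c_0]$.

Set $\mu_i=x_0+t_iu_i$ for $i\le k$, and leave the other arms unchanged. Then $h_{\max}(\mu)=R^{-2}$ and $k\le K_{\rm eff}(\mu)\le k+K/R^2$. By (6),

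$$\Gamma(\mu)\le\frac{(R+c_0)^2}{2\kappa}=\frac{(1+c_0/R)^2}{2\kappa\,h_{\max}(\mu)}.$$

Taking $R$ large finishes the proof. ∎

## C. Proofs of the Lemmas

### Proof of Lemma 1

Write $H=\sum_i\Delta_i^{-2}$. If $K=1$, then (B) gives $Q_1\ge\sqrt T\Delta_1$, and we take $\phi_1=1$. Assume $K\ge2$, so that every $N_i<T$.

*Step 1: a common level.* Let $\lambda$ be the smallest final record. If $N_i\ge2$, then arm $i$ had the smallest record just before its last pull. Records never decrease, so $Z_{i,N_i-1}\le\lambda$.

Let $\ell$ be a misclassified arm and put $n=n_\ell$. Then $Z_{\ell,n}\ge\lambda$, and (B) gives

$$|W_\ell(n)|\ge n\Delta_\ell+\lambda\sqrt{n(1-n/T)}.\tag{7}$$

Set $t_i=N_i-1$ for $i\ne\ell$, and $t_\ell=t=\max\{N_\ell-1,n\}$. Define

$$p_i=\frac{t_i}T,\qquad\bar p=\sum_ip_i,\qquad u_i=\sqrt{t_i}\,\Delta_i,\qquad d_i=\frac{|W_i(t_i)|}{\sqrt{t_i}},$$

with $d_i=0$ if $t_i=0$. Then $1-K/T\le\bar p\le1$ and $d_i\le Q_i$. Moreover,

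$$u_i\le d_i+\lambda\sqrt{1-p_i}\quad\text{for all }i.\tag{8}$$

This is trivial if $t_i=0$. It follows from (A) if $t_i=N_i-1\ge1$, and from (7) if $i=\ell$ and $t=n$.

*Step 2: the misclassified arm.* Let

$$g=\frac{|W_\ell(n)-\frac ntW_\ell(t)|}{\sqrt{n(1-n/t)}},$$

with $g=0$ if $n=t$. Expanding the squares gives

$$d_\ell^2+g^2=\frac{|W_\ell(n)|^2}n+\frac{|W_\ell(t)-W_\ell(n)|^2}{t-n}\le Q_\ell^2.\tag{9}$$

By the triangle inequality, $|W_\ell(n)|\le nd_\ell/\sqrt t+g\sqrt{n(1-n/t)}$. Combining this with (7) and dividing by $\sqrt n$ yields

$$\lambda\sqrt{1-n/T}\le(d_\ell-u_\ell)\sqrt{n/t}+g\sqrt{1-n/t}.\tag{10}$$

*Step 3: summing over arms.* Let $q^2=\bar p-\sum_{i\ne\ell}p_i^2$. We claim that

$$\sum_ip_iu_i\le\sum_{i\ne\ell}p_iQ_i+qQ_\ell.\tag{11}$$

Suppose first that $d_\ell\le u_\ell$. Since $n\le t<T$, (10) gives $\lambda\le g$. By (8),

$$\sum_ip_iu_i\le\sum_{i\ne\ell}p_iQ_i+p_\ell d_\ell+g\sum_ip_i\sqrt{1-p_i}.$$

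Cauchy–Schwarz and $\bar p\le1$ give

$$p_\ell^2+\Big(\sum_ip_i\sqrt{1-p_i}\Big)^2\le p_\ell^2+\sum_ip_i(1-p_i)=q^2.$$

A second application of Cauchy–Schwarz, together with (9), proves (11).

Suppose next that $d_\ell>u_\ell$, and put $f^2=(d_\ell-u_\ell)^2+g^2$. By (9), $u_\ell^2+f^2\le Q_\ell^2$. By (10) and Cauchy–Schwarz,

$$\lambda\sqrt{1-p_\ell}\le\lambda\sqrt{1-n/T}\le f.$$

Let $S=\sum_{i\ne\ell}p_i(1-p_i)$. Then $\sum_{i\ne\ell}p_i\sqrt{1-p_i}\le\sqrt{(1-p_\ell)S}$. Using (8) only for $i\ne\ell$, we obtain

$$\sum_ip_iu_i\le\sum_{i\ne\ell}p_iQ_i+p_\ell u_\ell+f\sqrt S.$$

Since $p_\ell^2+S\le q^2$, Cauchy–Schwarz again proves (11).

*Step 4: conclusion.* Hölder's inequality gives $\bar p\le(\sum_ip_i^{3/2}\Delta_i)^{2/3}H^{1/3}$. Therefore

$$\sum_ip_iu_i=\sqrt T\sum_ip_i^{3/2}\Delta_i\ge\bar p^{3/2}\sqrt{T/H}.$$

Take $\phi_\ell=q/\sqrt{\bar p}$ and $\phi_i=p_i/\sqrt{\bar p}$ for $i\ne\ell$. Then $\sum_i\phi_i^2=1$ and $\sum_i\phi_i\le1+\sqrt{\bar p}\le2$. By (11), $\sum_i\phi_iQ_i\ge\bar p\sqrt{T/H}$. Finally, $\bar p^2T\ge(T-K)^2/T\ge T-2K$. ∎

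### Proof of Lemma 2

Put $z=\sqrt d+u$ and $\theta=1-d/z^2$. Markov's inequality gives

$$\Pr(U\ge z)\le\exp\Big(-\frac{z^2-d}2+d\log\frac z{\sqrt d}\Big)\le\exp\Big(-\frac{z^2-d}2+u\sqrt d\Big)=e^{-u^2/2}.$$

If $\xi$ is 1-sub-Gaussian and $g$ is an independent standard Gaussian vector, then

$$\mathbb Ee^{\theta|\xi|^2/2}=\mathbb Ee^{\sqrt\theta g^\top\xi}\le\mathbb Ee^{\theta|g|^2/2}=(1-\theta)^{-d/2}.\qquad∎$$

### Proof of Lemma 3

We first show that

$$|\rho(z)-\rho(z')|\le\sqrt\kappa\,\|z-z'\|_{w^\circ}\quad\text{for all }z,z'.\tag{12}$$

Denote the right side by $\varepsilon$. By (2), $|a^\top(z-z')|\le\varepsilon\|a\|_{(1)}$ for all $a\in\mathcal C$. There are three cases.

- If $z,z'\in P$, then every ratio $s_m(\cdot)/\|a_m\|_{1/w}$ differs by at most $\varepsilon$ at the two points. The same then holds for $r$.
- If $z,z'\notin P^\circ$, then (1) gives $r(z')\ge\inf_{u\in P}a(z)^\top(z'-u)\ge r(z)-\varepsilon$. The roles of $z$ and $z'$ can be exchanged.
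- Otherwise, split the segment between them at a point of $\partial P$ and add the two bounds.

Next we show that

$$\rho(z)-\rho(x)\le\|z-x\|_{w(x)}\quad\text{for all }z\in P.\tag{13}$$

Suppose that $x\notin P^\circ$. By (5), $P$ contains the $\|\cdot\|_{(\infty)}$-ball of radius $r(z)$ around $z$. Applying (1) throughout this ball gives $a(x)^\top(x-z)\ge r(x)+r(z)$. Since $\|a(x)\|_{1/w(x)}=1$, (13) follows.

Suppose that $x\in P^\circ$, and write $w=w(x)$ and $w'=w(z)$. All entries of $w$ are positive, because $r(x)>0$ and every block appears in a constraint. Call $m$ *active* if $s_m(x)=r(x)\|a_m\|_{1/w}$.

Some active $m$ satisfies $\|a_m\|_{1/w'}\ge\|a_m\|_{1/w}$. If not, move $w$ slightly toward $w'$. By convexity of $w\mapsto\|a_m\|_{1/w}^2$, every active ratio $s_m(x)/\|a_m\|_{1/w}$ strictly increases. By continuity, the other ratios stay above $r(x)$. This contradicts the optimality of $w$. For such an $m$,

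$$r(z)\le\frac{s_m(z)}{\|a_m\|_{1/w'}}\le\frac{s_m(x)+\|a_m\|_{1/w}\|z-x\|_w}{\|a_m\|_{1/w}}=r(x)+\|z-x\|_w.$$

This proves (13).

Finally, $\|\cdot\|_v^2=(1-\eta)\|\cdot\|_{w(x)}^2+\eta\|\cdot\|_{w^\circ}^2$. Part (a) follows from (12). Combining (12) and (13) gives

$$\|z-x\|_v^2\ge(1-\eta+\eta/\kappa)\,(\rho(z)-\rho(x))_+^2\quad\text{for }z\in P,$$

which is (b). For $z\in\partial P$, the definition of $w(x)$ gives $\|z-x\|_{w(x)}\ge r(x)$, and (12) gives $\|z-x\|_{w^\circ}\ge r(x)/\sqrt\kappa$. Together these prove (c). ∎

### Proof of Lemma 4

In one call, the values of $\delta$ sum to one. Jensen's inequality therefore gives

$$V_i^2\le\sum_{\text{passes of arm }i}\ \sum_j\delta v_j(x)\,|x^{(j)}-\mu_i^{(j)}|^2.$$

While a given batch of block $j$ is stored, the amounts $\delta v_j(x)$ sum to at most its initial credit $L$. Hence $V^2\le\sum|\xi|^2$, where the sum runs over all batches and $\xi$ is $\sqrt L$ times the error of the batch mean.

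There are at most $T/L$ batches. Conditionally on the past, each $\xi$ is 1-sub-Gaussian and has dimension at most $D$. Successive conditioning and the last assertion of Lemma 2 give $\mathbb Ee^{\theta V^2/2}\le(1-\theta)^{-DT/(2L)}$. Now apply Lemma 2 with $d=DT/L$. ∎

## D. Proofs of the Results in Section 5

### Proof of Theorem 2

Draw $T$ samples from every arm in advance. Set $\Delta_i=r(\mu_i)$ and $W_i(n)=n(\hat\mu_{i,n}-\mu_i)$. Condition (A) holds because distance to $\partial P$ is 1-Lipschitz. Condition (B) holds because a segment between points on opposite sides meets $\partial P$.

Extend the maximum defining $Q_i$ to all $1\le n\le t\le T$. This only increases the $Q_i$ and makes them independent. Each $Q_i$ is the largest of at most $T^2$ norms of 1-sub-Gaussian vectors in $\mathbb R^{2D}$.

Let $\omega=\sqrt{2\log(KT^2)}$ and $\bar Q_i=(Q_i-\sqrt{2D}-\omega)_+$. By Lemma 2 and a union bound,

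$$\Pr(\bar Q_i>u)\le T^2e^{-(\omega+u)^2/2}=K^{-1}e^{-u^2/2-\omega u}.$$

It follows that

$$\mathbb Ee^{\bar Q_i^2/2}=1+\int_0^\infty ue^{u^2/2}\Pr(\bar Q_i>u)\,du\le1+\frac1{K\omega^2}.$$

By independence and $\omega^2\ge2\log4$, we have $\mathbb Ee^{|\bar Q|^2/2}\le e^{1/\omega^2}\le2$.

On the error event, Lemma 1 gives

$$\sqrt{(T-2K)/H}\le\sum_i\phi_iQ_i\le|\bar Q|+2(\sqrt{2D}+\omega).$$

Markov's inequality finishes the proof. ∎

### Proof of Corollary 1

Theorem 2 gives the upper bound uniformly over the class. For the lower bound, choose $\mu_1\in P$ with margin $\Delta$ slightly larger than $\tilde H^{-1/2}$, and reflect it in the nearest constraint hyperplane. The reflected point is infeasible, has margin at least $\Delta$, and lies at distance $2\Delta$ from $\mu_1$. Place the other arms so far outside $P$ that both instances have complexity at most $\tilde H$.

An algorithm sees at most $T$ samples of arm 1. By the Neyman–Pearson lemma, it errs on one of the two instances with probability at least $\Pr(N(0,1)>\Delta\sqrt T)$. Let $\Delta$ decrease to $\tilde H^{-1/2}$. ∎

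### Proof of Proposition 2

Take $P=[0,\infty)$, $\mu_1=\Delta>0$ and $\mu_2=1$. Consider two independent events:

- The first sample of arm 1 is below $-\sqrt T/2$.
- For all $n\le T$, $\sqrt n\,|\hat\mu_{2,n}|<\sqrt T/2$.

If both occur, MD-APT never pulls arm 1 again and rejects it. The first event has probability $e^{-T/8+o(T)}$.

If arm 2 had mean $\theta\in(0,1/2)$, the probability of the second event would tend to one. By the change-of-measure inequality in Section B, its probability under mean $1$ is at least $e^{-T(1-\theta)^2/2+o(T)}$. Letting $\theta\to1/2$ gives $\Gamma\le1/4$ for every $\Delta$. On the other hand, $1/(2H)\to1/2$ as $\Delta\to\infty$. ∎

### Proof of Theorem 3

Let $\sigma_i=1$ for feasible arms and $\sigma_i=-1$ otherwise. Put $\Delta_i=|y(\mu_i)|$. We claim that, for every $x$,

$$\sigma_iy(x)\ge\Delta_i-\|x-\mu_i\|_{v(x)}.\tag{14}$$

If $\mu_i\in P$, this follows from Lemma 3(b), because $\beta\ge\alpha$ implies $y(x)\ge\rho(x)/\sqrt\alpha$. If neither $\mu_i$ nor $x$ is in $P$, it is Lemma 3(a). In the remaining case, $x\in P$ and $\mu_i\notin P$. Let $z\in\partial P$ lie on the segment between them. Parts (c) and (a) give

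$$\|x-\mu_i\|_{v(x)}=\|x-z\|_{v(x)}+\|z-\mu_i\|_{v(x)}\ge\frac{r(x)}{\sqrt\alpha}+\frac{r(\mu_i)}{\sqrt\beta}=y(x)+\Delta_i.$$

This proves (14).

Averaging (14) over one call gives $\sigma_iY_{i,l}\ge\Delta_i-e_{i,l}$. With $W_i(n)=\sum_{l\le n}e_{i,l}$, we obtain

$$\sigma_i\sum_{l\le n}Y_{i,l}\ge n\Delta_i-W_i(n).$$

For the streams, $n\hat\Delta_{i,n}=|\sum_{l\le n}Y_{i,l}|$. The left side above is therefore at most $n\hat\Delta_{i,n}$, and it equals $-n\hat\Delta_{i,n}$ when the stream mean is on the wrong side. Thus (A) and (B) hold. Cauchy–Schwarz gives $Q_i\le V_i$.

Apply Lemma 1 with budget $T'$. An error implies $V\ge\sqrt{(T'-2K)/\bar H}$, where

$$\bar H=\sum_i\Delta_i^{-2}=\alpha\sum_{i:\mu_i\in P}h_i+\beta\sum_{i:\mu_i\notin P}h_i.$$

Lemma 4 finishes the proof. ∎

### Proof of Theorem 4

Define $\sigma_i$ as above. For every $x$,

$$\sigma_i\rho(x)\ge r(\mu_i)-\sqrt{\theta_i}\,\|x-\mu_i\|_{v(x)},\qquad-\sigma_i\rho(x)\le\sqrt\alpha\,\|x-\mu_i\|_{v(x)}.$$

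The first inequality is Lemma 3(b) for feasible arms and Lemma 3(a) for infeasible arms. The second is trivial unless $x$ and $\mu_i$ lie on opposite sides. In that case, apply Lemma 3(c) to a boundary point between them.

Summing over $n$ calls and using Cauchy–Schwarz gives

$$\frac{\sigma_i}{\sqrt n}\sum_{l\le n}Y_{i,l}\ge\max\left\{\sqrt n\,r(\mu_i)-\sqrt{\theta_i}\,V_i,\ -\sqrt\alpha\,V_i\right\}.\tag{15}$$

Suppose that the output is wrong. If $K=1$, the left side of (15) is nonpositive at $n=T'$, so $\sqrt{T'}\le\sqrt G\,V$.

If $K\ge2$, let $\lambda$ be the smallest final record. A misclassified arm attained a score of at least $\lambda$ on the wrong side, so (15) gives $\lambda\le\sqrt\alpha\,V$. Let $t_i$ be one less than the number of calls on arm $i$. As in Step 1 of the proof of Lemma 1, its score after $t_i$ calls is at most $\lambda$ whenever $t_i\ge1$. By (15),

$$\sqrt{t_i}\le\lambda\sqrt{h_i}+\sqrt G\,V_i\quad\text{for all }i.$$

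Taking Euclidean norms over $i$ gives

$$\sqrt{T'-K}\le\big(\sqrt{\alpha H}+\sqrt G\big)V.$$

This inequality thus holds on the error event for every $K$, and Lemma 4 finishes the proof. ∎

### Proofs of Corollaries 2 and 3

Take $L=\lceil\sqrt T\rceil$ throughout. An inconsistent algorithm has $\Gamma=0$ on some instance, and hence infinite worst-case price. For consistent algorithms, Theorem 1(b) with $k=1$ gives worst-case price at least $\kappa$. Theorem 3 with $\eta=1$ gives price at most $\kappa$ on every instance. This proves Corollary 2.

For Corollary 3, Theorem 1(b) gives $\Pi_k\ge\kappa/k$. Applying Theorem 1(a) to $K$ identical feasible arms and letting $K\to\infty$ gives $\Pi_k\ge1$.

For the upper bound, $K_{\rm eff}\ge k$ implies $G\le\beta H/k$. By Theorem 4, Variant B is consistent, and its price on these instances is at most

$$\left(\frac1{\sqrt{1-\eta}}+\sqrt{\frac\kappa{k\eta}}\right)^2.$$

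With $q=(\kappa/k)^{1/3}$ and $\eta=q/(1+q)$, this equals $(1+q)^3$. ∎
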